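\documentclass[11pt, letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{AR(1) processes driven by non-singular white noise: sharp Berry-Ess\'een bounds in total variation for the quadratic variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Douissi, Es-Sebaiy, Alshahrani and Viens studied the quadratic variation of an AR(1) process with second-chaos innovations, and bounded its total-variation distance to the normal law by a multiple of $n^{-1/2}$. We assume only that the innovations have four moments and an absolutely continuous component. We find the order of this distance, up to an additive $O(n^{-1/2})$, uniformly in the autoregressive coefficient. The speed $n^{-1/2}$ holds if and only if the sixth moment is finite, and in that case we identify the constant. The main tool is a total-variation invariance principle, with Lyapunov rate, for general quadratic forms. It also covers the unit root and other linear processes.

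\medskip
\noindent\textbf{Key words}: Berry-Ess\'een; total variation; quadratic forms; invariance principle; Edgeworth expansion; time series

\section{Introduction}

Moment estimators for time series are built from sums of squares, and confidence statements about them rely on a normal approximation. A bound in total variation is especially useful here, because it survives any measurable transformation of the statistic. Such bounds are well understood when the noise is a polynomial in Gaussian variables. A practitioner seldom knows that much about the noise, whose tails may be heavy and whose law may have atoms. This paper determines what is needed for the simplest model, the autoregression of order one.

We first review the available results, and then describe ours.

\subsection{Normal approximation of quadratic statistics: earlier work}

Let $Y_n=a_0+aY_{n-1}+\varepsilon_n$, with $|a|<1$ and i.i.d. innovations, and let $Q_n=n^{-1}\sum_{i\le n}(Y_i-\E Y_i)^2$. Our starting point is \cite[Theorem 10]{DEAV}. It treats $\varepsilon_n$ in the second Wiener chaos, and gives the speed $n^{-1/2}$ in total variation for the normal approximation of $Q_n$. (The limiting variance stated there needs a correction; see Remark \ref{correction}.) The proof uses the Malliavin calculus on the sum of the second and fourth chaoses. Optimal rates on one chaos are due to Nourdin and Peccati \cite{NP}. Mansanarez \cite{M} has recently obtained Edgeworth expansions in total variation on any finite sum of chaoses, which apply in particular to the model of \cite{DEAV}. All these results require a Gaussian structure, and they concern variables with moments of every order.

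For general noise, sharp results are known in the weaker Kolmogorov distance. G\"otze and Tikhomirov \cite{GT1,GT2} compare a quadratic form with a Gaussian polynomial of degree two, assuming six moments when the diagonal is present, and they treat autoregressions among their examples. A one-term expansion is in \cite{GTY}, and weakly dependent sums are covered by Jirak \cite{J}.

In total variation, invariance principles for polynomials were established by Nourdin and Poly \cite{NPo} and Bally and Caramellino \cite{BC}; see Kosov and Zhukova \cite{KZ} for improved estimates. The quantitative bounds assume Doeblin's condition, namely a density bounded below on an interval. Their rates are fractional powers of the largest influence, and fall well short of $n^{-1/2}$ for $Q_n$. Herry, Malicet and Poly \cite{HMP} prove smooth convergence of densities for forms with zero diagonal, when the noise is a smooth function of a Gaussian field.

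When $a=0$, $Q_n$ is an average of i.i.d. terms and the picture is classical. See Prokhorov \cite{P} for convergence in total variation, Sirazhdinov and Mamatov \cite{SM} for the exact constant, and Hall \cite{H} for two-sided estimates valid up to $O(n^{-1/2})$. The form of our statements is modeled on these.

\subsection{Non-singular noise, and the results of this paper}

Let $\xi$ be the standardized innovation. We assume only that $\E\xi^4<\infty$, which is needed for $Q_n$ to have a variance, and that the law of $\xi$ has a non-zero absolutely continuous component. Some smoothness is unavoidable, since the distance equals $1$ for discrete noise. Put
\begin{equation}\label{Theta}
\ell=\min\Big(n,\frac1{1-|a|}\Big),\qquad
D=\frac1\ell\,\E\Big[\xi^4\min\Big(1,\frac{\xi^2}{\sqrt{n\ell}}\Big)\Big],\qquad
\Theta=\sqrt{\frac{\ell}{n}}+D .
\end{equation}
The first term of $\Theta$ measures the persistence of the process, and the second the tails of the noise. Our main result, Theorem \ref{main}, states that the normalized quadratic variation $F_n$ satisfies
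\[
c\,\Theta-Cn^{-1/2}\le \dtv(F_n,\N)\le C\,\Theta ,
\]
where $\N$ is standard normal, the lower bound holds once $n/\ell$ is large, and the constants depend only on the law of $\xi$. For fixed $a$, the conclusion of \cite{DEAV} therefore holds \emph{if and only if} $\E\xi^6<\infty$. In that case we obtain an Edgeworth expansion in total variation, and the exact constant, uniformly as $n(1-|a|)\to\infty$.

These facts come from Theorem \ref{inv}, which compares a general quadratic form with a Gaussian polynomial in total variation, with no loss relative to the Lyapunov ratio. To our knowledge this is new even under Doeblin's condition. It yields the speed $n^{-1/2}$ under six moments for every linear process with bounded spectral density. With the Gaussian polynomial as the target, it yields the same speed uniformly over $a\in[-1,1]$.

Several ingredients are borrowed. We use Lindeberg's method as in \cite{R,MOO}, G\"otze's symmetrization \cite{G}, and a splitting of weights over blocks of variables in the manner of Bentkus and G\"otze \cite{BG}. We also use a Gaussian linearization close to that of \cite{HMP}. Two further steps replace the Malliavin calculus. First, we extract \emph{two} independent signs from each innovation, in a variant of the Bernoulli decomposition of \cite{AGKW}; symmetrization then sees the whole matrix, diagonal included. Second, a \emph{signed} version of the splitting used in \cite{BC}, applied to a few large rows, gives smoothness at very small scales without Doeblin's condition.

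Section \ref{Prelim} collects tools, Section \ref{Model} sets up the model, and Section \ref{Variance} computes the variance. The main results are proved in Section \ref{BE}. Section \ref{Estim} transfers them to the mean-reversion estimator, which answers the question that closes \cite{DEAV}.

\section{Preliminaries}\label{Prelim}

We write $\phi_V$ for the $\N(0,V)$ density, $\phi=\phi_1$, and $\hat g(t)=\int e^{\ii tx}g(x)dx$. The function
\[
\psi(x)=\min(x^2,|x|^3)
\]
increases with $|x|$ and satisfies $\psi(2x)\le8\psi(x)$. Note that $D=n\E\psi(\xi^2/\sqrt{n\ell})$.

\medskip\noindent$\bullet$ \textbf{Total variation.} We have $\dtv(X,Y)=\frac12\sup_h|\E h(X)-\E h(Y)|$, over Borel functions with $|h|\le1$. This distance does not increase under a measurable map, and it is lower semicontinuous under convergence in law. The variation norm of a signed measure is denoted by $\|\cdot\|_1$.

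\medskip\noindent$\bullet$ \textbf{Matrices.} Let $A$ be a real symmetric matrix of any finite size, with singular values $s_1\ge s_2\ge\cdots$. We denote its Hilbert--Schmidt norm by $\|A\|$, its operator norm by $\|A\|_{\op}$, and its principal submatrix on an index set $J$ by $A_J$. We fix $K=1352$, a value we have not tried to reduce, and set
\[
\rho(A)=\Big(\sum_{k>K}s_k^2\Big)^{1/2},\qquad
\mathcal A_b=\{A:\ \rho(A)\ge b,\ \|A\|\le 1/b\}\quad(0<b\le1).
\]
Since $\rho(A)$ is the distance from $A$ to the matrices of rank at most $K$, it is $1$-Lipschitz for $\|\cdot\|$. Group the $s_k^2$ according to $k$ modulo $K$. Each group has sum at least $\rho(A)^2/K$, so
\begin{equation}\label{det}
\det(I+uA^2)\ge(1+u\rho(A)^2/K)^K,\qquad u\ge0 .
\end{equation}

\noindent$\bullet$ \textbf{Concentration.} If the $\xi_k$ are i.i.d., standardized, with a finite third moment, the classical Berry-Ess\'een theorem gives
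\begin{equation}\label{conc}
\sup_x\PP\Big(\Big|\sum c_k\xi_k-x\Big|\le w\Big)\le C\,\frac{w+\max|c_k|}{(\sum c_k^2)^{1/2}} .
\end{equation}

\noindent$\bullet$ \textbf{From Fourier decay to $L^1$ bounds.} Let $\mathcal G$ be the set of functions $g$ such that $\int(1+|x|^{1/2})|g(x)|dx\le1$ and $|\hat g(t)|\le(1+|t|)^{-13}$ for all $t$.

\begin{lemma}\label{LP}
Let $0\le q\le3$. Then $\sup_{g\in\mathcal G}\|g^{(q)}\|_1<\infty$. If $g_n\in\mathcal G$ and $\hat g_n\to0$ pointwise, then $\|g_n^{(q)}\|_1\to0$.
\end{lemma}

\begin{proof}
Take a smooth dyadic partition of unity $\sum_{k\ge0}\hat\upsilon_k=1$, so that $g^{(q)}=\sum_kg*\upsilon_k^{(q)}$. The $k$-th term is bounded by $C2^{k(q-12)}$, and the integral of its modulus against $|x|^{1/2}$ is at most $C2^{kq}$. For every $R>0$,
\[
\|g*\upsilon_k^{(q)}\|_1\le2R\|g*\upsilon_k^{(q)}\|_\infty+CR^{-1/2}2^{kq}.
\]
The choice $R=2^{8k}$ gives the summable bound $C2^{k(q-4)}$. If $\hat g_n\to0$, then $\|g_n*\upsilon_k^{(q)}\|_\infty\to0$ for each $k$. The same inequality shows that each term tends to $0$ in $L^1$, and dominated convergence applies to the sum.
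\end{proof}

\noindent$\bullet$ \textbf{Two signs inside a non-singular law.} A law $\mu$ is \emph{non-singular} if its absolutely continuous part is not zero. Equivalently, there are $c_0>0$ and a Borel set $\mathcal E$ with $0<|\mathcal E|<\infty$ such that
\begin{equation}\label{minor}
\mu\ge c_0\mathbf 1_{\mathcal E}\,dx .
\end{equation}

\begin{lemma}\label{signs}
Let $\mu$ be non-singular. There are $u_0,q_0>0$ with the following property. For every probability $\pi$ on $[0,u_0]^2$ with $\pi\{(0,0)\}\ge1-q_0$, there is a random vector $(X,U,U')$ such that $(U,U')$ has law $\pi$ and $X+\omega U+\omega'U'$ has law $\mu$. Here $\omega,\omega'$ are independent uniform signs, independent of $(X,U,U')$.
\end{lemma}

\begin{proof}
Let $\mathcal E_{u,u'}$ be the set of $x$ for which the four points $x\pm u\pm u'$ lie in $\mathcal E$. Translation is continuous in $L^1$, so $|\mathcal E_{u,u'}|\ge|\mathcal E|/2$ on some square $[0,u_0]^2$. Put $q_0=c_0|\mathcal E|/2\le1/2$. On the event $(U,U')\neq(0,0)$, draw $X$ uniformly from $\mathcal E_{U,U'}$. The law $\mu'$ of $X+\omega U+\omega'U'$ restricted to this event satisfies $\mu'\le2q_0|\mathcal E|^{-1}\mathbf 1_{\mathcal E}dx\le\mu$. On the complementary event, draw $X$ from the normalization of $\mu-\mu'$.
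\end{proof}

\section{The model}\label{Model}

\subsection{Definition}

Given real constants $a_0,y_0$, $\sigma>0$ and $a\in[-1,1]$, let
\[
Y_0=y_0,\qquad Y_n=a_0+aY_{n-1}+\sigma\xi_n,\quad n\ge1,
\]
where the $\xi_n$ are independent copies of a variable $\xi$ with law $\mu$. Our standing assumption is
\begin{equation}\tag{H}
\E\xi=0,\qquad\E\xi^2=1,\qquad\E\xi^4<\infty,\qquad\mu\text{ is non-singular}.
\end{equation}
Every standardized second-chaos law satisfies (H), being absolutely continuous with all moments finite. We put
\[
\eta=\xi^2-1,\qquad m_3=\E\xi^3,\qquad\beta^2=\E\eta^2-m_3^2=\E(\eta-m_3\xi)^2>0 .
\]
The constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\mu$ unless stated otherwise. In statements about $\mathcal A_b$ they may also depend on $b$. They never depend on the size of a matrix.

\subsection{Quadratic variation}

Let $A$ be a symmetric matrix. Write $d=(d_j)$ for its diagonal, $B$ for its off-diagonal part, and $r_j$ for the Euclidean norm of its $j$-th row. Let $Z_j,Z_j'$ be independent standard normal variables, independent of the noise. Set $\eta_j=\xi_j^2-1$ and $\eta_j^*=m_3Z_j+\beta Z_j'$. The pairs $(\xi_j,\eta_j)$ and $(Z_j,\eta_j^*)$ are centered and have the same covariance matrix. Define
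\[
F(A)=\sum_{j\ne k}A_{jk}\xi_j\xi_k+\sum_jd_j\eta_j,\qquad
F^*(A)=\sum_{j\ne k}A_{jk}Z_jZ_k+\sum_jd_j\eta^*_j .
\]
Both have variance $V=2\|B\|^2+|d|^2\E\eta^2\asymp\|A\|^2$. We shall also need
\[
\Lambda(A)=\sum_j\big(r_j^3+\E\psi(d_j\xi^2)\big),\qquad
\kappa_3^*=8\tr B^3+6m_3^2\,d^{\top}Bd,\qquad
\kappa_4^*=48(\tr B^4+m_3^2|Bd|^2).
\]
If $\E\xi^6<\infty$, then $\Lambda(A)\asymp\sum_jr_j^3$, the usual Lyapunov sum.

Since $Y_i-\E Y_i=\sigma\sum_{k\le i}a^{i-k}\xi_k$, the quadratic variation satisfies
\[
n(Q_n-\E Q_n)=\sigma^2F(M),\qquad M_{jk}=a^{|j-k|}\sum_{i=0}^{n-\max(j,k)}a^{2i}\quad(1\le j,k\le n).
\]

\begin{lemma}\label{matrix}
There is an absolute constant $b$ such that, for $a\in[-1,1]$ and $n\ge2K+2$, the matrix $A=M/\sqrt{n\ell^3}$ belongs to $\mathcal A_b$. Moreover
\[
r_j\le\sqrt{2/n},\qquad0\le d_j\le(n\ell)^{-1/2},\qquad\|A\|_{\op}\le2\sqrt{\ell/n},\qquad\Lambda(A)\le3n^{-1/2}+D .
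\]
\end{lemma}

\begin{proof}
We have $|M_{jk}|\le\ell|a|^{|j-k|}$ and $\sum_{k=1}^n|a|^{|j-k|}\le2\ell$. This gives the four displayed bounds, and $\|A\|^2\le2$. If $\mathsf S$ is the lower shift matrix, then
\[
M^{-1}=(I-a\mathsf S)(I-a\mathsf S)^{\top}\preceq(1+a^2)I-a(\mathsf S+\mathsf S^{\top}).
\]
The eigenvalues of the right side are $1+a^2-2|a|\cos\frac{k\pi}{n+1}\le\ell^{-2}+\pi^2k^2/n^2$, for $1\le k\le n$. Thus $s_k(M)\ge c\ell^2$ for $K<k\le K+\lceil n/(2\ell)\rceil$, and $\rho(M)^2\ge cn\ell^3$.
\end{proof}

\section{Asymptotic variance and skewness of the quadratic variation}\label{Variance}

For $|a|<1$, put $S_p=a^p/(1-a^p)$ and
\[
v=\E\eta^2+4S_2,\qquad
\kappa'=48S_2^2+12m_3^2S_1,\qquad
\kappa''=\E\eta^3+24S_2\E\eta^2+8m_3^2S_3,\qquad\kappa=\kappa'+\kappa''.
\]
The last two quantities are used only when $\E\xi^6<\infty$. The normalized quadratic variation is
\[
F_n=\frac{(1-a^2)\sqrt n}{\sigma^2\sqrt v}\,(Q_n-\E Q_n)=F(A_n),\qquad A_n=\frac{1-a^2}{\sqrt{nv}}\,M .
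\]
When $n(1-|a|)\ge1$, we have $v\asymp(1-a^2)^{-1}\asymp\ell$. The matrix $A_n$ is then that of Lemma \ref{matrix} multiplied by a factor $\asymp1$. So the lemma applies to $A_n$, with constants depending on $\mu$.

\begin{proposition}\label{cumulants}
Let $n(1-|a|)\ge1$ and $A=A_n$. Then
\[
V=1+O(\ell/n),\qquad\kappa_3^*=\frac{\kappa'}{v^{3/2}\sqrt n}+O\big((\ell/n)^{3/2}\big),\qquad\kappa_4^*=O(\ell/n).
\]
If $\E\xi^6<\infty$, then also
\begin{equation}\label{kappa2}
\sum_j\Big(d_j^3\E\eta^3+12d_j\E\eta^2\sum_{k\ne j}A_{jk}^2+8m_3^2\sum_{k<j}A_{jk}^3\Big)=\frac{\kappa''}{v^{3/2}\sqrt n}+O\big((\ell/n)^{3/2}\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $\tilde M=(1-a^2)M$, with diagonal $\tilde d$ and off-diagonal part $\tilde B$. Then $\tilde M_{jk}=a^{|j-k|}-a^{2n+2-j-k}$ and $|\tilde M_{jk}|\le|a|^{|j-k|}$. Setting $\tilde M_{jk}=0$ for $k\notin[1,n]$, we get
\[
\sum_{j=1}^n\sum_{k\in\mathbb Z}\big|\tilde M_{jk}-a^{|j-k|}\big|\le3\ell^2,\qquad\sum_{j=1}^n|\tilde d_j-1|\le\ell .
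\]
Replace the factors one at a time by their Toeplitz values. With errors $O(\ell^2)$, this gives
\[
\sum_j\tilde d_j^{\,p}\approx n,\qquad\sum_{k<j}\tilde B_{jk}^p\approx nS_p\quad(p\le3),\qquad
\tilde d^{\top}\tilde B\tilde d\approx2nS_1,\qquad\sum_{j,k}\tilde d_j\tilde B_{jk}^2\approx2nS_2 .
\]
In $\tr\tilde B^3$ the same replacement costs $O(\ell^3)$. There are $6(n-R)(R-1)$ ordered triples of distinct indices whose largest and smallest elements differ by $R$, and each contributes $a^{2R}$. Hence $\tr\tilde B^3=6nS_2^2+O(\ell^3)$. Dividing by the appropriate powers of $nv\asymp n\ell$ gives the three expansions. Finally, $\kappa_4^*\le C\|B\|_{\op}^2\|A\|^2\le C\ell/n$.
\end{proof}

\begin{remark}\label{correction}
For the noise $\varepsilon=\sum_\delta\sigma_\delta(Z_\delta^2-1)$ of \cite{DEAV}, the variance is $2\sum\sigma_\delta^2$ and the fourth cumulant is $48\sum\sigma_\delta^4$. The proposition gives
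\[
\lim_{n\to\infty}n\Var Q_n=\frac{48\sum\sigma_\delta^4}{(1-a^2)^2}+\frac{8(1+a^2)(\sum\sigma_\delta^2)^2}{(1-a^2)^3}.
\]
Theorems 6 and 10 of the arXiv version of \cite{DEAV} have $36$ and $4$ in place of $48$ and $8$. The symmetrization identity used for Proposition 4 there should carry the coefficients $8$ and $16$, rather than $4$ and $4$. As a check, for $a=0$ and $\varepsilon=Z^2-1$ one has $n\Var Q_n=\E(Z^2-1)^4-4=56$.
\end{remark}

\section{Berry-Ess\'een bounds in total variation}\label{BE}

We first treat the Gaussian polynomial $F^*(A)$, then compare it with $F(A)$, and finally specialize to $A_n$.

\subsection{The Gaussian polynomial}

\begin{proposition}\label{gauss}
If $A\in\mathcal A_b$, then $F^*(A)$ has a density $p^*$, and
\[
\|(p^*)'\|_1\le C,\qquad\Big\|p^*-\phi_V+\frac{\kappa_3^*}6\phi_V'''\Big\|_1\le C\kappa_4^*,\qquad(\kappa_3^*)^2\le C\kappa_4^*\le C'.
\]
\end{proposition}

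\begin{proof}
The last inequalities follow from Cauchy--Schwarz and $\|A\|\le1/b$. Let $\lambda_k$ be the eigenvalues of $B$, and $w_k$ the coordinates of $m_3d$ in an orthonormal eigenbasis. The characteristic function $f$ of $F^*(A)$ is given by
\[
\log f(t)=-\frac{\beta^2|d|^2t^2}2-\sum_k\Big(\ii t\lambda_k+\frac12\log(1-2\ii t\lambda_k)+\frac{t^2w_k^2}{2(1-2\ii t\lambda_k)}\Big).
\]
Thus $|f(t)|\le e^{-\beta^2|d|^2t^2/2}\det(I+4t^2B^2)^{-1/4}$. Either $|d|\ge b/2$ or $\rho(B)\ge b/2$, so \eqref{det} gives $|f(t)|\le C(1+|t|)^{-13}$. Hence $p^*\in C\mathcal G$, and Lemma \ref{LP} bounds $\|(p^*)'\|_1$.

Next,
\[
-(\log f)''(t)=\beta^2|d|^2+\sum_k\Big(\frac{2\lambda_k^2}{(1-2\ii t\lambda_k)^2}+\frac{w_k^2}{(1-2\ii t\lambda_k)^3}\Big).
\]
It follows that $|f'(t)|\le V|t||f(t)|$. It also follows that $u(t)=\log f(t)+Vt^2/2$ vanishes to second order at $0$, with $u'''(0)=\ii^3\kappa_3^*$ and $|u''''|\le\kappa_4^*$. Let $g=p^*-\phi_V+\kappa_3^*\phi_V'''/6$, so that $\hat g(t)=e^{-Vt^2/2}(e^{u(t)}-1-\kappa_3^*(\ii t)^3/6)$. For $|t|\le(\kappa_4^*)^{-1/6}$ the function $u$ is bounded, and Taylor's formula gives
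\[
|\hat g(t)|+|\hat g'(t)|\le C\kappa_4^*(1+|t|)^9e^{-Vt^2/2}.
\]
For larger $|t|$, the left side is at most $C(1+|t|)^{-12}\le C\kappa_4^*(1+|t|)^{-6}$. We conclude by $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$.
\end{proof}

\subsection{An invariance principle for quadratic forms}

\begin{theorem}\label{inv}
Assume (H). For each $b\in(0,1]$ there is $C=C(\mu,b)$ such that
\[
\dtv\big(F(A),F^*(A)\big)\le C\Lambda(A)\qquad\text{for all }A\in\mathcal A_b .
\]
\end{theorem}

The proof uses two lemmas. The first gives Fourier decay up to a frequency determined by the largest row. The second gives smoothness at the scales that remain.

\begin{lemma}\label{decay}
Let $x=(x_k)$ have independent coordinates, each with law $\mu$ or $\N(0,1)$. Let $G$ be the sum of $x^{\top}\Gamma x$, with $\Gamma$ symmetric, and an affine function of $x$. Suppose that $\Gamma_J\in\mathcal A_b$ for some $J$, and that the rows of $\Gamma_J$ have norm at most $\tau\le1$. Then, for every polynomial $P$ of degree at most $3$ and every real $t$,
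\[
\big|\E[P(x)e^{\ii tG}]\big|\le C\,\E|P(x)|\,(1+s)^{-K/4},\qquad s=\min(|t|,\tau^{-1/2}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: removing the weight.} For $I\subset J$, let $\E_I$ denote integration over $x_I=(x_k)_{k\in I}$, and put
\[
w(I)=\sup_{y\in\mathbb R^I}\big|\E\exp(\ii t\,x_I^{\top}\Gamma_Ix_I+\ii\,y\cdot x_I)\big| .
\]
Partition $J$ into four sets $I_1,\dots,I_4$. Each monomial of $P$ misses one of them, so $\prod_{k=1}^4(1-\E_{I_k})P=0$. Therefore $P=\sum_kP_k$, where $P_k=\E_{I_k}\prod_{j<k}(1-\E_{I_j})P$. The polynomial $P_k$ does not depend on $x_{I_k}$, and $\E|P_k|\le2^{k-1}\E|P|$. Integrating over $x_{I_k}$ first gives $|\E[P_ke^{\ii tG}]|\le2^{k-1}w(I_k)\E|P|$. Averaging over all partitions, we obtain
\begin{equation}\label{weight}
\big|\E[Pe^{\ii tG}]\big|\le15\,\E|P|\;\E w(I),
\end{equation}
where $I$ contains each index of $J$ independently with probability $1/4$.

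\emph{Step 2: symmetrization.} Choose $u_0,q_0$ for which Lemma \ref{signs} holds for both $\mu$ and $\N(0,1)$, and put $p_0=q_0/8$. Let
\[
\theta=(1-p_0)\delta_0+p_0\,\mathrm{Unif}[0,u_0],\qquad\pi=4\,\theta\otimes\theta-3\delta_{(0,0)} .
\]
Then $\pi$ is a probability, with mass at least $1-q_0$ at the origin. Given $I$, represent $x_k=X_k+\omega_kU_k+\omega_k'U_k'$ for $k\in I$, independently, using this $\pi$. Conditionally on $(X,U,U')$, the phase defining $w(I)$ is the sum of a function of $\omega$, a function of $\omega'$, and
\[
2t\sum_{j,k\in I}\Gamma_{jk}\,\omega_jU_j\,\omega_k'U_k' .
\]
Apply Cauchy--Schwarz once in $\omega$ and once in $\omega'$, and then Jensen's inequality. With $\tilde\omega,\tilde\omega'$ independent copies of the signs, we get
\[
w(I)^4\le\E\exp\Big(2\ii t\sum_{j,k\in I}\Gamma_{jk}\zeta_j\zeta_k'\Big),\qquad
\zeta_j=(\omega_j-\tilde\omega_j)U_j,\quad\zeta_k'=(\omega_k'-\tilde\omega_k')U_k' .
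\]
Put $U_k=U_k'=0$ for $k\in J\setminus I$, and average over $I$. Since $\frac14\pi+\frac34\delta_{(0,0)}=\theta\otimes\theta$, all the variables $\zeta_j,\zeta_k'$, $j,k\in J$, become i.i.d. Hence
\begin{equation}\label{bilinear}
(\E w(I))^4\le\Phi:=\E\exp(2\ii t\,\zeta^{\top}\Gamma_J\zeta').
\end{equation}
Their common law is $(1-\frac{p_0}2)\delta_0+\frac{p_0}2\mathrm{Unif}[-2u_0,2u_0]$. Its characteristic function satisfies $0\le\varphi(y)\le\exp(-c_1\min(y^2,1))$ for some $c_1\in(0,1/2]$.

\emph{Step 3: the bilinear form.} Let $W$ be either $\zeta'$ or a standard Gaussian vector $Z$. The moment of order $2K+4$ of $(\Gamma_JW)_j$ is at most $C$ times the same power of the norm of row $j$. By Markov's inequality,
\[
\PP\Big(\max_js|(\Gamma_JW)_j|>1\Big)\le Cs^{2K+4}\tau^{2K+2}\|\Gamma_J\|^2\le C\tau^K .
\]
Integrating over $\zeta$, and using $s\le|t|$, we find
\[
\Phi\le\E\exp\Big(-c_1\sum_j\min\big(s^2(\Gamma_J\zeta')_j^2,1\big)\Big)\le\E e^{-c_1s^2|\Gamma_J\zeta'|^2}+C\tau^K .
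\]
The last expectation equals $\E\exp(\ii\sqrt{2c_1}\,s\,Z^{\top}\Gamma_J\zeta')$. Integrating now over $\zeta'$ in the same way gives
\[
\Phi\le\E e^{-2c_1^2s^2|\Gamma_JZ|^2}+C\tau^K=\det(I+4c_1^2s^2\Gamma_J^2)^{-1/2}+C\tau^K\le C(1+s)^{-K},
\]
where $I$ is now the identity matrix and we used \eqref{det}. Combine this with \eqref{weight} and \eqref{bilinear}.
\end{proof}

\begin{lemma}\label{shift}
Let $A\in\mathcal A_b$ and $r=\max_jr_j$. There is a set $J$ with $\rho(A_J)\ge b/2$ such that, if $\tau\in(0,r]$ is the largest norm of a row of $A_J$, then
\[
\dtv\big(F(A),F(A)+u\big)\le C(|u|/\tau)^{1/4}+Cr^3\qquad\text{for all real }u .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: choice of $J$.} Let $m=\lfloor b^2/(16r^2)\rfloor$. Starting from $A$, repeat the following for $i=1,\dots,m$. Choose a row $j_i$ of largest norm in the current matrix, and a column $k_i$ holding an entry of largest modulus in that row. Then delete the rows and columns indexed by $I_i=\{j_i,k_i\}$, which may be a singleton. The deleted entries have total squared norm at most $4mr^2\le b^2/4$. So the procedure can be completed, and the set $J$ of remaining indices satisfies $\rho(A_J)\ge b/2$. Row $j_i$ had norm at least $\tau$ in the matrix from which it was chosen.

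\emph{Step 2: a signed splitting.} By \eqref{minor} and Lebesgue's density theorem, there is an interval $H$ with $|\mathcal E\cap H|\ge0.9|H|$ and $c_0|H|\le1$. For $k=1,2$, write $\mu^{\otimes k}=c_0^k\mathbf 1_{H^k}dx+\nu_k$. Since $\mu^{\otimes k}\ge c_0^k\mathbf 1_{(\mathcal E\cap H)^k}dx$, the signed measure $\nu_k$ satisfies
\[
\|\nu_k\|_1\le1-2c_0^k|\mathcal E\cap H|^k+c_0^k|H|^k\le\vartheta:=1-\tfrac12(c_0|H|)^2<1 .
\]
Apply this splitting to the coordinates in $I_1$. In the term containing $\nu$, apply it to those in $I_2$, and continue up to $I_m$. The law of the noise vector becomes a sum of $m$ terms and a remainder of norm at most $\vartheta^m\le Cr^3$. The $i$-th term is a signed mixture, of norm at most $\vartheta^{i-1}$, of product laws of the following kind: the coordinates in $I_1\cup\dots\cup I_{i-1}$ are constant, those in $I_i$ are uniform on $H$, and the others have law $\mu$. As $\sum_i\vartheta^{i-1}<\infty$, it suffices to prove the bound $C(|u|/\tau)^{1/4}$ under each such law. We may assume $0<|u|\le\tau/16$.

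\emph{Step 3: one uniform coordinate.} Let $X$ be uniform on $H$, and $q(x)=\alpha x^2+2\gamma x$. We claim that
\begin{equation}\label{onedim}
\dtv\big(q(X),q(X)+u\big)\le C\big(|u|/\max(|\alpha|,|\gamma|)\big)^{1/2}.
\end{equation}
By scaling, assume that the maximum is $1$ and that $|u|\le1$. The set where $|q'|<|u|^{1/2}$ meets $H$ in length at most $C|u|^{1/2}$. Indeed, either $|\alpha|\ge c$, or $|q'|\ge1$ on $H$. The rest of $H$ consists of at most two intervals. On each, the image of the law of $X$ has a monotone density bounded by $C|u|^{-1/2}$. Translation by $u$ changes such a density by at most $C|u|^{1/2}$ in $L^1$. This proves \eqref{onedim}.

\emph{Step 4: conclusion.} Work under a product law from the $i$-th term, with coordinates $x_k$, and let $j=j_i$. As a function of $x_j$, the form is $A_{jj}x_j^2+2Lx_j$ plus a constant, where $L=\sum_{k\ne j}A_{jk}x_k$. Put
\[
\epsilon=(|u|/\tau)^{1/4}\le1/2,\qquad w=\epsilon^2\tau,\qquad\alpha=|A_{jk_i}| .
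\]
We check that $\PP(\max(|A_{jj}|,|L|)\le w)\le C\epsilon$.
\begin{itemize}
\item If $\alpha>\epsilon\tau$ and $k_i=j$, the event is empty.
\item If $\alpha>\epsilon\tau$ and $k_i\ne j$, then $x_{k_i}$ is uniform on $H$, and the probability is at most $Cw/\alpha\le C\epsilon$.
\item If $\alpha\le\epsilon\tau$, consider the coordinates with law $\mu$. Their coefficients in $L$ are at most $\alpha$ in modulus, and the sum of their squares is at least $\tau^2-2\alpha^2\ge\tau^2/2$. Now use \eqref{conc}.
\end{itemize}
Outside this event, \eqref{onedim} bounds the conditional distance by $C(|u|/w)^{1/2}=C\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{inv}]
Write $F=F(A)$ and $F^*=F^*(A)$. Since $\Lambda(A)\ge r^3$, we may assume $r\le b/12$. Take $J$ and $\tau$ from Lemma \ref{shift}, and let $T=\tau^{-13}$.

\emph{Step 1: smoothing.} Fix an even probability density $\chi$ in the Schwartz class, with $\hat\chi$ supported in $[-1,1]$. Put $\chi_T(x)=T\chi(Tx)$. For a Borel function $h$ with $|h|\le1$, let $h_T=h*\chi_T$. Lemma \ref{shift} and Proposition \ref{gauss} give
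\begin{equation}\label{smooth}
|\E h(F)-\E h_T(F)|+|\E h(F^*)-\E h_T(F^*)|\le C\big((T\tau)^{-1/4}+r^3+T^{-1}\big)\le Cr^3 .
\end{equation}

\emph{Step 2: replacement.} Given $j$, let $(x_k,y_k)$ be $(\xi_k,\eta_k)$ for $k<j$, and $(Z_k,\eta_k^*)$ for $k>j$. For real $x,y$, define
\[
G_j=\sum_{k,l\ne j}B_{kl}x_kx_l+\sum_{k\ne j}d_ky_k,\qquad L_j=\sum_{k\ne j}A_{jk}x_k,\qquad\Delta_j(x,y)=d_jy+2xL_j .
\]
Note that $\E G_j^2\le C$ and $\E L_j^4\le Cr_j^4$. Let
\[
R_j(x,y)=\E\Big[h_T\big(G_j+\Delta_j(x,y)\big)-\sum_{q=0}^2\frac{h_T^{(q)}(G_j)}{q!}\Delta_j(x,y)^q\Big].
\]
The pairs $(\xi_j,\eta_j)$ and $(Z_j,\eta_j^*)$ are independent of $(G_j,L_j)$, and their moments agree up to order two. Exchanging them for one $j$ at a time yields
\begin{equation}\label{swap}
\E h_T(F)-\E h_T(F^*)=\sum_j\big(\E R_j(\xi_j,\eta_j)-\E R_j(Z_j,\eta_j^*)\big).
\end{equation}

\emph{Step 3: derivatives of $h_T$ cost only a constant.} Put $\varrho=r_j|x|+|d_jy|$. Let $G=G_j$, or let $G=G_j+s\Delta_j(x,y)$ with $s\in[0,1]$ and $\varrho\le1$. In both cases $\E G^2\le C$. For $0\le p\le3$ we claim that
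\begin{equation}\label{inG}
g(z):=\E[L_j^p\chi_T(z-G)]\quad\text{belongs to}\quad Cr_j^p\,\mathcal G .
\end{equation}
H\"older's inequality gives $\E[|L_j|^p(1+|G|^{1/2})]\le Cr_j^p$, which is the required weighted $L^1$ bound. Also $\hat g(t)=\E[L_j^pe^{\ii tG}]\hat\chi(t/T)$, so only the range $|t|\le T$ needs attention.

The variable $G$ is the sum of a quadratic form in $(x_k)$, an affine function of $(x_k)$, and the independent term $\beta\sum_{k>j}d_kZ_k'$. The matrix $\Gamma$ of the form is obtained from $A$ by setting to zero row $j$, column $j$, and the diagonal entries with index $k>j$. If $\sum_{k>j}d_k^2\ge b^2/64$, the independent term contributes a factor $e^{-ct^2}$, which is enough. Otherwise $\|\Gamma_J-A_J\|\le b/8+\sqrt2r\le b/4$. Then $\Gamma_J\in\mathcal A_{b/4}$, and its rows have norm at most $\tau$. For $1\le|t|\le T$ we have $\min(|t|,\tau^{-1/2})\ge|t|^{1/26}$. Since $K/4=13\cdot26$, Lemma \ref{decay} gives $|\hat g(t)|\le Cr_j^p(1+|t|)^{-13}$. This proves \eqref{inG}. By Lemma \ref{LP},
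\begin{equation}\label{key}
\big|\E[L_j^ph_T^{(q)}(G)]\big|=\Big|\int h\,g^{(q)}\Big|\le Cr_j^p,\qquad0\le p,q\le3 .
\end{equation}

\emph{Step 4: the remainder.} Taylor's formula reads
\begin{equation}\label{taylor}
R_j(x,y)=\frac12\int_0^1(1-s)^2\,\E\big[\Delta_j(x,y)^3h_T'''\big(G_j+s\Delta_j(x,y)\big)\big]ds .
\end{equation}
If $\varrho\le1$, expand the cube and apply \eqref{key} to get $|R_j|\le C\varrho^3$. If $\varrho>1$, return to the definition of $R_j$. Its first term is bounded by $1$, and \eqref{key} with $G=G_j$ applies to the others, so $|R_j|\le C\varrho^2$. In all cases
\begin{equation}\label{rem}
|R_j(x,y)|\le C\psi(r_j|x|+|d_jy|).
\end{equation}
The $j$-th term of \eqref{swap} is therefore at most $C(r_j^3+\E\psi(d_j\xi^2))$ in modulus. Together with \eqref{smooth}, this proves the theorem.
\end{proof}

We record two consequences. The first includes the unit root, where no normal approximation is available.

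\begin{corollary}\label{unit}
Under (H), $\dtv(F(M),F^*(M))\le C(n^{-1/2}+D)$ for all $n\ge1$ and all $a\in[-1,1]$. If $\E\xi^6<\infty$, the bound is $Cn^{-1/2}$.
\end{corollary}

\begin{proof}
The distance is invariant under scaling, so Lemma \ref{matrix} and Theorem \ref{inv} apply when $n\ge2K+2$. Smaller $n$ are absorbed in $C$.
\end{proof}

\begin{corollary}\label{linear}
Assume (H). Let $A\neq0$ be a symmetric Hilbert--Schmidt matrix, finite or infinite, and $\lambda=\|A\|_{\op}/\|A\|$. Then
\[
\dtv\big(F(A)/\sqrt V,\N\big)\le C\,\E\big[\xi^4\min(1,\lambda\xi^2)\big].
\]
In particular, let $X_i=\sum_{k\in\mathbb Z}c_k\xi_{i-k}$ be a non-zero linear process with bounded spectral density, and let $\E\xi^6<\infty$. Then the standardized sum $\sum_{i\le n}X_i^2$ is within $O(n^{-1/2})$ of $\N$ in total variation, with a constant depending on $\mu$ and $(c_k)$.
\end{corollary}

\begin{proof}
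By truncation and lower semicontinuity we may take $A$ finite, with $\|A\|=1$. The expectation on the right is at least $c\lambda$, so we may assume $\lambda^2\le1/(2K)$. Then $A\in\mathcal A_{1/2}$. Since $|d_j|\le r_j\le\lambda$, we have $\Lambda(A)\le\lambda+\E[\xi^4\min(1,\lambda\xi^2)]$ and $\kappa_4^*\le C\lambda^2$. Apply Theorem \ref{inv} and Proposition \ref{gauss}.

For the linear process, $A$ has the same non-zero eigenvalues as the covariance matrix of $(X_1,\dots,X_n)$. That matrix has bounded operator norm, and Hilbert--Schmidt norm at least $\sqrt n\,\E X_1^2$. Hence $\lambda=O(n^{-1/2})$.
\end{proof}

\subsection{Sharp bounds for the quadratic variation}

\begin{theorem}\label{main}
Assume (H), and let $\ell$ and $\Theta$ be as in \eqref{Theta}. There are $c,C,n_0>0$, depending only on $\mu$, such that the following hold for $|a|<1$.
\begin{enumerate}
\item[(i)] For all $n\ge1$, $\ \dtv(F_n,\N)\le C\Theta$.
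\item[(ii)] For all $n\ge n_0\ell$, $\ \dtv(F_n,\N)\ge c\Theta-Cn^{-1/2}$.
\item[(iii)] Suppose $\E\xi^6<\infty$. Then $\Theta\le C(n(1-|a|))^{-1/2}$. Moreover, as $n(1-|a|)\to\infty$, with $a$ allowed to depend on $n$,
\begin{equation}\label{edge}
\Big\|\mathrm{Law}(F_n)-\Big(\phi-\frac{\kappa}{6v^{3/2}\sqrt n}\,\phi'''\Big)dx\Big\|_1=o\big(\sqrt{\ell/n}\big),
\end{equation}
and consequently
\[
\dtv(F_n,\N)=\frac{1+4e^{-3/2}}{6\sqrt{2\pi}}\;\frac{|\kappa|}{v^{3/2}\sqrt n}+o\big(\sqrt{\ell/n}\big).
\]
\end{enumerate}
In particular, for fixed $a$, $\dtv(F_n,\N)=O(n^{-1/2})$ if and only if $\E\xi^6<\infty$.
\end{theorem}

\begin{proof}
We may assume $n(1-|a|)\ge1$ and $n\ge2K+2$, since otherwise (i) is trivial and the other parts do not apply. Take $A=A_n$, and keep the notation of the proof of Theorem \ref{inv}.

\emph{Part (i).} Propositions \ref{cumulants} and \ref{gauss} give
\begin{equation}\label{gaussAR}
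\Big\|p^*-\phi+\frac{\kappa_3^*}6\phi'''\Big\|_1\le C\frac\ell n,\qquad|\kappa_3^*|\le C\sqrt{\ell/n}.
\end{equation}
Adding the bound of Corollary \ref{unit} proves (i).

\emph{Part (ii).} Let $\gamma(x)=e^{\ii x}-1-\ii x+x^2/2$, so that $|\gamma|\le\psi$. The replacement identity \eqref{swap} also holds for the test function $e^{\ii tx}$. Its $j$-th term is then
\[
\E\big[e^{\ii tG_j}\big(\gamma(t\Delta_j(\xi_j,\eta_j))-\gamma(t\Delta_j(Z_j,\eta_j^*))\big)\big].
\]
The moduli of these terms sum to at most $C_t\Lambda(A)\le C_t\Theta$. Sum only the first $j-1$ of them, and use $\E|\Delta_j(Z_j,\eta_j^*)|\le Cr_j$ and \eqref{gaussAR}. This gives
\begin{equation}\label{hybrid}
\max_j\big|\E e^{\ii tG_j}-e^{-t^2/2}\big|\le C_t\Theta .
\end{equation}

Since $|\gamma'(x)|\le2\min(|x|,x^2)$, we have, for $0<\epsilon<1$,
\[
|\gamma(x+y)-\gamma(x)|\le C|y|\min(|x|,x^2)+C|y|^3\le C\epsilon\psi(x)+C\epsilon^{-2}|y|^3 .
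\]
The second inequality follows by separating the cases $|y|\le\epsilon|x|$ and $|y|>\epsilon|x|$. We use this with $t=1$, $x=d_j\eta_j$ and $y=2\xi_jL_j$. The sums $\sum_j\E|\xi_jL_j|^3$ and $\sum_j\E|\Delta_j(Z_j,\eta_j^*)|^3$ are $O(n^{-1/2})$, while $\sum_j\E\psi(d_j\eta)\le C\Theta$. With \eqref{gaussAR}, \eqref{hybrid} and $\ell/n\le\Theta^2$, we obtain
\begin{equation}\label{cf}
\Big|e^{1/2}\E e^{\ii F_n}-1+\frac{\ii\kappa_3^*}6-\sum_j\E\gamma(d_j\eta)\Big|\le C(\epsilon+\Theta)\Theta+C\epsilon^{-2}n^{-1/2}.
\end{equation}

Let $\mathcal Rz=\operatorname{Re}z-\operatorname{Im}z$. For $x\ge0$,
\[
\mathcal R\gamma(x)=\Big(\cos x-1+\frac{x^2}2\Big)+(x-\sin x)\ge c\psi(x).
\]
All the $d_j$ are non-negative. For $j\le(n+1)/2$ we have $d_j\ge(1-|a|^n)/\sqrt{nv}\ge c(n\ell)^{-1/2}$. On $\{\xi^2\ge2\}$ we have $\eta\ge\xi^2/2$, while the event $\{\xi^2<2\}$ contributes $O(n^{-1/2})$ both to $D$ and to $\sum_j\E\gamma(d_j\eta)$. Therefore
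\[
\sum_j\E\mathcal R\gamma(d_j\eta)\ge cD-Cn^{-1/2}.
\]
Next, $S_1>-1/2$ and $1+S_2\asymp\ell$, so $\kappa'\ge c\ell^2-C$. By Proposition \ref{cumulants},
\[
\mathcal R(-\ii\kappa_3^*)=\kappa_3^*\ge c\sqrt{\ell/n}-Cn^{-1/2}-C\Theta^2 .
\]
Finally, $\mathcal R(e^{1/2}\E e^{\ii F_n}-1)\le C\dtv(F_n,\N)$. Hence \eqref{cf} implies
\[
\dtv(F_n,\N)\ge c\Theta-C(\epsilon+\Theta)\Theta-C\epsilon^{-2}n^{-1/2}.
\]
As $D\le\E[\xi^4\min(1,\xi^2/\sqrt n)]$, the quantity $\Theta$ tends to $0$ uniformly as $n/\ell\to\infty$. Choosing $\epsilon$ small and then $n_0$ large proves (ii).

\emph{Part (iii).} The first claim follows from $D\le n^{-1/2}\E\xi^6$. It suffices to prove \eqref{edge} along sequences for which $a$ converges. If the limit is $\pm1$, then $\ell\to\infty$. The error in Corollary \ref{unit} and the term $\kappa''v^{-3/2}n^{-1/2}$ are both $O(n^{-1/2})=o(\sqrt{\ell/n})$. So \eqref{edge} follows from \eqref{gaussAR} and Proposition \ref{cumulants}.

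Suppose now that $|a|\le\bar a<1$ along the sequence. Fix $x,y\in\mathbb R$, $s\in[0,1]$, and any sequence of indices $j=j_n$; constants may now depend on $\bar a,x,y$. Put
\[
W=n^{3/2}\Delta_j(x,y)^3,\qquad G=G_j+s\Delta_j(x,y).
\]
We claim that, for each $t$,
\begin{equation}\label{indep}
\E[We^{\ii tG}]-\E[W]e^{-t^2/2}\longrightarrow0 .
\end{equation}
Given $R\ge1$, define $W'$ like $W$, keeping in $L_j$ only the indices $k$ with $|k-j|\le R$. Define $G'$ by deleting from $G_j$ every term that involves such an index. Then $W'$ and $G'$ are independent. Since $|A_{jk}|\le Cn^{-1/2}\bar a^{|j-k|}$, we have
\[
\E|W-W'|\le C\bar a^R,\qquad\E|W'|^{4/3}\le C,\qquad\E(G-G')^2+\E(G_j-G')^2\le CR/n .
\]
Using \eqref{hybrid}, let $n\to\infty$ and then $R\to\infty$. This proves \eqref{indep}.

For large $n$, \eqref{inG} shows that $g_n(z)=\E[W\chi_T(z-G)]-\E[W]\phi(z)$ lies in a fixed multiple of $\mathcal G$. As $T\to\infty$, \eqref{indep} says that $\hat g_n\to0$ pointwise. By Lemma \ref{LP}, $\|g_n'''\|_1\to0$. Also $\E[Wh_T'''(G)]=-\int h\,g_n'''-\E[W]\int h\phi'''$. Insert this in \eqref{taylor} and integrate over $s$. Since $j_n$ was arbitrary,
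\[
\sup_{j,\,|h|\le1}n^{3/2}\Big|R_j(x,y)+\frac16\E[\Delta_j(x,y)^3]\int h\phi'''\Big|\longrightarrow0
\]
for each $(x,y)$. By \eqref{rem}, this supremum is at most a constant independent of $(x,y)$ times $(|x|+|y|)^3$. That bound is integrable under the laws of $(\xi,\eta)$ and $(Z_1,\eta_1^*)$.

Given $L_j$, the variable $\Delta_j(Z_j,\eta_j^*)$ is centered Gaussian, so its third moment vanishes. Dominated convergence, \eqref{smooth} and \eqref{swap} now give, uniformly in $h$,
\[
\E h(F_n)-\E h(F^*)=-\frac16\sum_j\E[\Delta_j(\xi_j,\eta_j)^3]\int h\phi'''+o(n^{-1/2}).
\]
We have $\E L_j=0$, $\E L_j^3=m_3\sum_{k<j}A_{jk}^3$ and $\E[\eta\xi^2]=\E\eta^2$. So the last sum is exactly the left side of \eqref{kappa2}. Adding \eqref{gaussAR} proves \eqref{edge}. The constant comes from $\|\phi'''\|_1=2(1+4e^{-3/2})/\sqrt{2\pi}$.

For the final assertion, fix $a$. If $\E\xi^6=\infty$, then $\sqrt nD\to\infty$ by monotone convergence, and (ii) gives $\sqrt n\,\dtv(F_n,\N)\to\infty$. The converse is contained in (i).
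\end{proof}

\begin{remark}
We spell out three cases of the theorem.
\begin{itemize}
\item \emph{Heavy tails.} If $\PP(|\xi|>x)\asymp x^{-\alpha}$ for large $x$, with $4<\alpha<6$, then for $n/\ell$ large
\[
\dtv(F_n,\N)\asymp\sqrt{\ell/n}+n(n\ell)^{-\alpha/4}.
\]
Moderate persistence therefore improves the approximation, while strong persistence degrades it.
\item \emph{Near the unit root.} If $\E\xi^6<\infty$, $|a|\to1$ and $n(1-|a|)\to\infty$, then $\kappa v^{-3/2}\sim6\sqrt{S_2}$. The leading term no longer depends on the noise:
\[
\dtv(F_n,\N)\sim\frac{1+4e^{-3/2}}{\sqrt{2\pi n(1-a^2)}} .
\]
\item \emph{Second-chaos noise.} In terms of the fourth and sixth cumulants $k_4,k_6$ of $\xi$, one has $\E\eta^3=k_6+12k_4+10m_3^2+8$. These cumulants are positive in the second chaos, and $12S_1+8S_3>-10$. Hence $\kappa>8$, and the speed found in \cite{DEAV} is exact for every model considered there.
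\end{itemize}
We do not determine the exact order when $a$ is fixed, $\E\xi^6<\infty$ and $\kappa=0$; the theorem then gives $o(n^{-1/2})$. Nor do we claim that non-singularity is the weakest possible smoothness assumption.
\end{remark}

\section{Application: the mean-reversion estimator in total variation}\label{Estim}

As in \cite{DEAV}, suppose that $\sigma$ and the centering in $Q_n$ are known, and estimate $|a|$ by $\hat a_n=f(Q_n)$. Here $f(x)=\sqrt{1-\sigma^2/x}$ for $x>\sigma^2$, and we set $f(x)=0$ otherwise. That paper considers chi-squared noise in the Wasserstein distance, and asks whether the delta method carries over to total variation. It does, for every noise satisfying (H).

\begin{proposition}
Assume (H), fix $a$ with $0<|a|<1$, and let $w^2=(1-a^2)^2v/(4a^2)$. There is $C=C(\mu,a)$ such that, for all $n\ge1$,
\[
\dtv\Big(\frac{\sqrt n}{w}(\hat a_n-|a|),\N\Big)\le C\,\E\Big[\xi^4\min\Big(1,\frac{\xi^2}{\sqrt n}\Big)\Big].
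\]
The right side is $O(n^{-1/2})$ when $\E\xi^6<\infty$.
\end{proposition}

\begin{proof}
By scaling, take $\sigma=1$, and let $q=1/(1-a^2)>1$. Then $\E Q_n=q+O(1/n)$, $f(q)=|a|$ and $qf'(q)\sqrt v=w$. The normalized estimator equals $H_n(F_n)$, where
\[
H_n(x)=\frac{\sqrt n}w\Big(f\big(\E Q_n+qx\sqrt{v/n}\big)-|a|\Big).
\]
Its distance to $\N$ is therefore at most $\dtv(F_n,\N)+\dtv(H_n(\N),\N)$. Theorem \ref{main}(i) bounds the first term. Since $f$ is smooth near $q$, for large $n$ and $|x|\le\log n$ we have
\[
H_n(x)=x+O\Big(\frac{1+x^2}{\sqrt n}\Big),\qquad H_n'(x)=1+O\Big(\frac{1+|x|}{\sqrt n}\Big).
\]
So $H_n$ is increasing on this interval, and the integral of $|\phi(H_n)H_n'-\phi|$ over it is $O(n^{-1/2})$. A change of variable gives $\PP(H_n(\N)\in\mathcal B)\le\PP(\N\in\mathcal B)+O(n^{-1/2})$, uniformly over Borel sets $\mathcal B$. Thus the second term is $O(n^{-1/2})$. This is absorbed in the stated bound, which is at least $cn^{-1/2}$.
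\end{proof}

For chi-squared noise with one degree of freedom, $\E\eta^2=14$, and the asymptotic variance of the estimator is $w^2=(1-a^2)(7-5a^2)/(2a^2)$. In view of Remark \ref{correction}, this value replaces the one in \cite[Proposition 17]{DEAV}.

\end{document}
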